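# The Path Complexity of Tree Structured Group Lasso via Hierarchical Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential screening rules for tree structured group Lasso (TGL) track the active nodes along the regularization path. We determine how often this set can change when the number of features $p$ far exceeds the number of samples $N$. A Lasso path has $p^{O(N)}$ breakpoints. We construct TGL paths that visit $\exp(\Omega(N\log^2(p/N)))$ different supports, which is superpolynomial already for four samples. We then show that, for a tree of any depth, an exponentially small random perturbation of the weights leaves $p^{O(N\log p)}$ breakpoints in expectation. The construction survives such perturbations, so in this model the answer is $p^{\Theta(N\log p)}$ for $4\le N\le\sqrt p$. The main tool is an approximation of the node tests of the hierarchical projection by rational functions of quasi-polynomial degree. Finally, we show that a quasi-polynomial bound for all unperturbed real inputs would separate VP from VNP.

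## 1 Introduction

Tree structured group Lasso (TGL) [9, 25] selects features in nested groups. It is mostly used when features greatly outnumber samples. Since a good regularization parameter is rarely known in advance, the object of interest is the whole path of solutions.

Safe *screening* [5, 16, 23] speeds up the computation of this path by discarding features that are provably inactive; see [1] for recent work on dimension reduction with overlapping groups. For TGL, Wang and Ye [24] introduced the sequential rule MLFre. It is based on a hierarchical projection, dual to the proximal algorithms of [8, 13], which assigns to each node a test that ignores the node's ancestors. Sequential rules carry information from one parameter value to the next, and so raise a basic question: *how often can the active nodes change?*

For the Lasso this is well understood. The path has at most one linear piece per face of the dual polytope, hence $\exp(O(N\log(2p/N)))$ pieces. Exponentially long paths exist when the dimension grows [6, 14], and noise of size $\sigma$ in the data gives a bound polynomial in $1/\sigma$ [12]. For TGL, the dual feasible set is defined by nested radicals, and general results of real algebraic geometry give only a bound exponential in a power of $p$. We know of no better bound for fixed $N$, and of no lower bound beyond those for the Lasso. In this paper, we prove three results.

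- With $N\ge4$ samples, one path can visit $\exp(\Omega(N\log^2(p/N)))$ supports (Theorem 15).
- If the data are bounded by $2^L$ and the weights are perturbed by $2^{-L}$, the expected number of breakpoints with $\lambda\ge2^{-L}$ is $(pL)^{O(N\log p)}$ (Theorem 9). The two bounds match for $L$ polynomial in $p$ (Corollary 16).
- A quasi-polynomial bound for arbitrary real data, even with three samples, implies $\mathrm{VP}\ne\mathrm{VNP}$ (Theorem 17).

There are two main difficulties. The first is that approximating the radicals one at a time, as in [17, 20], gives a degree exponential in the depth. We instead cut the tree in the middle, following Brent [3], and recover the upper part by interpolation at points found by running the projection *backwards* (Sections 3 and 4). The second is that a tree uses each intermediate value only once and only monotonically, so the familiar iterated folding map [19] is not directly available. We show that a long branch can fold a signal many times while reading it once, and that dual coordinates can store values for reuse (Section 5). The closest precedents are the $n^{\Theta(\log n)}$ bound for parametric shortest paths [4, 7] and Mulmuley's link between parallel depth and parametric complexity [15]. Section 6 adapts the argument behind Koiran's real $\tau$-conjecture [10, 11]. Complete proofs are in the supplement that follows the references.

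**Notation**: We write $\|\cdot\|$ for the Euclidean norm, $[p]=\{1,\dots,p\}$, $x_+=\max(x,0)$ and $\langle x\rangle=\sqrt{1+x^2}$. The vector $\mathbf z_G$ agrees with $\mathbf z$ on $G$ and is zero elsewhere, and $\mathbf P_{\mathcal C}$ is the projection onto $\mathcal C$. The degree of a rational function is the larger of the total degrees of its numerator and denominator. The letters $c,C$ and all implied constants are positive and absolute. We assume $N\le p$ and $p,L\ge2$.

## 2 Basics

**Definition 1.** *An index tree is a family of nonempty subsets of $[p]$, called nodes, that contains the root $[p]$ and in which any two nodes are nested or disjoint. We denote its depth by $d$ and put $\bar d=\min\{d+1,\log_2p\}$.*

There are fewer than $2p$ nodes. Given $\mathbf X\in\mathbb R^{N\times p}$, $\mathbf y\in\mathbb R^N$ and weights $w_G\ge0$ with $w_{[p]}>0$, the problem is

$$\min_\beta\ \tfrac12\|\mathbf y-\mathbf X\beta\|^2+\lambda\phi(\beta),\qquad \phi(\beta)=\sum_Gw_G\|\beta_G\|.\tag{TGL}$$

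Let $G^\circ$ be the set of features of $G$ that belong to none of its children. Starting from the leaves, define

$$\varrho_G(\mathbf z)=\Big(\sum_{H\text{ child of }G}r_H(\mathbf z)^2+\sum_{i\in G^\circ}z_i^2\Big)^{1/2},\qquad r_G(\mathbf z)=(\varrho_G(\mathbf z)-w_G)_+.\tag{1}$$

Let $\mathcal B_G$ be the set of vectors supported on $G$ with norm at most $w_G$, and let $\mathcal C_G=\sum_{H\subsetneq G}\mathcal B_H$.

**Theorem 2.** [24, Theorems 2, 5 and 7] *The following hold.*

(i): *$\varrho_G(\mathbf z)$ is the distance from $\mathbf z_G$ to $\mathcal C_G$. In particular, it is convex, $1$-Lipschitz and zero at $0$.*

(ii): *The vector $\mathbf z-\mathbf P_{\mathcal C_{[p]}}(\mathbf z)$ is obtained from $\mathbf z$ by multiplying each non-root block $G$ by $r_G(\mathbf z)/\varrho_G(\mathbf z)$, from the leaves upward, where $0/0=0$.*

(iii): *Let $\mathcal F=\{\theta:\varrho_{[p]}(\mathbf X^T\theta)\le w_{[p]}\}$ and $\theta^*(\lambda)=\mathbf P_{\mathcal F}(\mathbf y/\lambda)$. Every solution $\beta^*$ satisfies $\mathbf y=\mathbf X\beta^*+\lambda\theta^*$ and $\mathbf X^T\theta^*\in\partial\phi(\beta^*)$. For a threshold $\lambda_{\max}$, we have $\beta^*=0\iff\mathbf y/\lambda\in\mathcal F\iff\lambda\ge\lambda_{\max}$.*

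A node $G$ is *active* if $\beta_G^*\ne0$. MLFre is a relaxation of the test $\varrho_G(\mathbf X^T\theta^*)<w_G$. These statistics in fact determine the active nodes.

**Lemma 3.** *Let $\lambda<\lambda_{\max}$ and let $G$ be a non-root node.*

(i): *The solution is unique, and $G$ is active if and only if $r_H(\mathbf X^T\theta^*)>0$ for every non-root node $H\supseteq G$.*

(ii): *If $G$ is inactive, then $\theta^*(\lambda)$ is unchanged when the columns of $\mathbf X$ in $G$ are set to zero.*

**Definition 4.** *A breakpoint is a value of $\lambda$ near which the set of active nodes is not constant. Let $\mathrm{br}_L$ be the number of breakpoints in $[2^{-L},\infty)$. An instance is $L$-bounded if all entries of $\mathbf X,\mathbf y,w$ have absolute value at most $2^L$ and $w_{[p]}\ge2^{-L}$. Its $L$-perturbation adds to each weight an independent uniform variable on $[0,2^{-L}]$.*

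This is a form of smoothed analysis [18] in which the noise is exponentially small and the data $\mathbf X,\mathbf y$ are left untouched.

## 3 Flattening the Hierarchical Projection by Rational Functions

To run (1) backwards, we replace $x_+^2$ by an invertible function. For $M\ge2$, let

$$s(x)=\frac{x+\langle x\rangle}2,\qquad q(x)=x+\frac{s(x)^2}{1+s(x)/M}.$$

**Lemma 5.** *There is a constant $c_0\in(0,1)$, independent of $M$, such that the following hold for $h=q$ and $h=q^{-1}$.*

(i): *$h$ is a bijection of $\mathbb R$ with $|h(0)|\le1$ and $1/(2M)\le h'\le2M$.*

(ii): *For every real $x$, $h$ extends holomorphically to the disc $|\zeta-x|\le c_0\langle x\rangle$, on which*
$$|h'(\zeta)/h'(x)-1|\le|\zeta-x|/(c_0\langle x\rangle).$$

A *$q$-formula* is an expression tree whose leaves are variables or constants and whose gates are $+$, $-$, $q$ and $q^{-1}$. Each gate can be inverted in each argument by another gate. This allows us to remove the dependence on depth.

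**Lemma 6.** *Let $F$ be a $q$-formula with $\mu\ge1$ gates, whose constants and variables lie in $[-B,B]$ with $B\ge2$. Let $0<\delta<1$ and $\ell=\log(B(3M)^\mu/\delta)$. On this box, $F$ is within $\delta$ of a rational function with nonvanishing denominator, whose degree can be taken to be*

(i): *$\ell^{O(\log2\mu)}$;*

(ii): *$\ell^{O(e+1)}$, if every root-to-leaf path has at most $e$ nonlinear gates.*

Applying this to a smoothed version of (1) gives our main tool.

**Theorem 7.** *Suppose that all weights are at most $2^L$. For every node $G$, the function $\varrho_G$ is within $2^{-L}$ on $[-2^L,2^L]^p$ of a rational function of degree $(pL)^{O(\bar d)}$ whose denominator does not vanish there.*

## 4 The Upper Bound on the Number of Breakpoints

We count breakpoints in three steps.

**Step 1** Each breakpoint solves $f_G(1/\lambda)=w_G$ for some node $G$, where by Lemma 3(ii) the function $f_G$ does not depend on $w_G$.

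**Step 2** Theorem 7 bounds the number of times $f_G$ crosses a very narrow band.

**Step 3** A random $w_G$ is unlikely to meet any smaller oscillation.

The next lemma provides Steps 2 and 3.

**Lemma 8.** *Consider an $L$-bounded instance and a node $G$. Obtain $\mathbf X'$ by setting some columns of $\mathbf X$, possibly none, to zero, and let $\mathcal F'$ be its dual feasible set. Define $f(t)=\varrho_G(\mathbf X^T\mathbf P_{\mathcal F'}(t\mathbf y))$ on $[0,2^L]$.*

(i): *$f$ is continuous, and $[0,2^L]$ splits into $2^{p^{O(1)}}$ intervals on each of which $f$ is constant or strictly monotone.*

(ii): *For every real $a$ and $L'\ge L$, some union of $(pL')^{O(N\bar d)}$ intervals contains $\{f\ge a+2^{-L'}\}$ and is disjoint from $\{f\le a-2^{-L'}\}$.*

**Theorem 9.** *The $L$-perturbation of any $L$-bounded instance satisfies*
$$\mathbb E\,\mathrm{br}_L\le(pL)^{O(N\bar d)}\le(pL)^{O(N\log p)}.$$

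Every breakpoint is counted, however small the coefficients involved. For fixed $N$ and fixed depth, the bound is polynomial. Without noise, Lemma 8 still shows that quasi-polynomially many lists screen the entire path almost perfectly.

**Corollary 10.** *For any $L$-bounded instance, $[2^{-L},\infty)$ can be split into $(pL)^{O(N\bar d)}$ intervals, each with one list of nodes, so that at every $\lambda$ in the interval:*

(i): *every listed node is inactive;*

(ii): *every non-root node with $\varrho_G(\mathbf X^T\theta^*(\lambda))\le w_G-2^{-L}$ is listed.*

## 5 The Matching Lower Bound

We use subtrees as arithmetic devices in Section 5.1, fold a signal in Section 5.2, and store it in Section 5.3. Section 5.4 assembles the instance.

### 5.1 Computing with Subtrees

**Definition 11.** *A tree function of $\mathbf x=(x_0,\dots,x_m)$ is built from functions $|\mathbf a^T\mathbf x|$ by the operation*
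$$R_1,\dots,R_k\mapsto\big((R_1^2+\dots+R_k^2)^{1/2}-w\big)_+,\qquad w\ge0.$$
*Each occurrence of a linear form is a feature. Fix a large offset $K$. A tree function $R$ realizes $f$ with error $\delta$ on a set $\Omega\subseteq\{x_0=1\}$ if $|R-K-f|\le\delta$ on $\Omega$.*

Tree functions are exactly the residuals $r_G$ of (1), composed with linear maps. For $k=1$, the operation adds $w$ to the top weight. Positive multiples of tree functions are tree functions, and $x_0$ supplies constants.

**Lemma 12.** *Suppose that the functions below are bounded by $U\ge2$ in absolute value on $\Omega$, that $K\ge4U$, and that $\delta\le1$.*

(i): *An affine function is realized exactly with one feature.*

(ii): *Let the $f_i$ be realized with error $\delta$, and let $a_i>0$ and $|b|\le K$. Then $b+\sum a_if_i$ is realized with error $(2+\sum a_i)(\delta+4U^2/K)$, using one extra feature.*

(iii): *Let $v\ge2$ be realized with error $\delta$. Let $a_i>0$ and $0<b_i\le K$ for $i\in[\mu]$, with $A=\sum a_i\le1$. Then*
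$$v^2+2\sum_{i=1}^\mu\frac{a_iv}{v+b_i}$$
*is realized with error $O(U\delta+UA^2+U^4/K)$, using $\mu+1$ extra features. If $\mu=0$, it suffices that $v\ge0$.*

*In (ii) and (iii), each given tree is used once.*

### 5.2 Folding a Signal

For a large multiple $n$ of $4$, let $g(\tau)=2+n\sin^2(\pi\tau/2)$. This function maps every interval between consecutive integers onto $[2,n+2]$. The next lemma applies $g$ using three subtrees, however large $n$ is.

**Lemma 13.** *There is a constant $C_1\ge2$ with the following property. Let $\sigma:\Omega\to[1,n+3]$, $\ell\ge n$ and $K\ge e^{C_1\ell}$. Suppose that $e^\sigma$ and $-e^{2\sigma}$ are realized with error $e^{-C_1\ell}$.*

(i): *Then $\sigma$ is realized with error $e^{-\ell}$.*

(ii): *If $-\sigma$ is also realized with error $e^{-C_1\ell}$, then each of $e^{g(\sigma)}$, $-e^{2g(\sigma)}$ and $\pm g(\sigma)$ is realized with error $e^{-\ell}$.*

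*Each construction uses each given tree once and adds $O(\ell^2)$ features. All new coefficients and scale factors are at most $K^{O(1)}$.*

### 5.3 Storing a Signal in the Dual Optimum

The dual problem can copy the value of a subtree into a coordinate, after which a single feature can read it with either sign.

**Lemma 14.** *Let $B\ge2$. For $2\le j\le m$, let $R_j(x_0,\dots,x_j)$ be a tree function and $0<\delta_j\le(10B)^{-4}$. Put $\delta=\min_j\delta_j$. Let $D_i(\mathbf x)$ be finitely many further tree functions, called detectors.*

*There are a TGL instance with $m+1$ samples, having one feature more than these functions together, and a continuous curve $\mathbf x(t)=(1,x_1,\dots,x_m)$, such that for $t=1/\lambda\in[1,B]$:*

(i): *$|x_1-t|\le\delta$.*

(ii): *Suppose that $|x_i|\le2B$ for $i<j$, and that a number $f\in[1,B]$ satisfies*
$$|R_j(1,x_1,\dots,x_{j-1},u)-(f-u)_+|\le\delta_j\quad\text{for all }|u|\le2B.$$
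*Then $|x_j-f|\le3B\sqrt{\delta_j}$.*

(iii): *Each detector has a node that is active if $D_i(\mathbf x)>K+\delta$ and inactive if $D_i(\mathbf x)<K-\delta$.*

*Let $W$ bound $B$, $K$, $m$, $1/\delta$, the number of features and all coefficients and weights. For some $L=O(m\log W)$, the instance is $L$-bounded, and such a curve still exists after any increases of the weights by at most $2^{-L}$.*

### 5.4 The Long Path

With about $\log n$ rounds of Lemma 13, we obtain $n^{\Omega(\log n)}$ oscillations from $n^{O(1)}$ features. By Lemma 14, every three further samples let us repeat this construction.

**Theorem 15.** *For $N\ge4$ and $p\ge CN$, there is an $L$-bounded instance with $L=p^{O(1)}$ whose path has at least*
$$\exp\big(cN\log^2(p/N)\big)$$
*different supports on $\lambda\ge2^{-L}$. This holds for every outcome of the $L$-perturbation.*

A path with $b$ breakpoints has at most $2b+1$ sets of active nodes, and the supports in Theorem 15 are distinguished by their active nodes. Theorem 9 therefore gives the following.

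**Corollary 16.** *For a sufficiently large constant $C$, let $L=p^C$, $p\ge C$ and $4\le N\le\sqrt p$. The supremum of $\mathbb E\,\mathrm{br}_L$ over $L$-bounded instances is $p^{\Theta(N\log p)}$.*

**Remark 1.** *The exponent $O(\log p)$ in Theorem 7 is optimal. An exponent $o(\log p)$ would carry over to Theorem 9 and contradict Theorem 15.*

## 6 A Barrier for Arbitrary Real Data

One would like to remove both the noise and the parameter $L$ from Theorem 9. However, a branch of the tree can perform repeated squaring, which ties this question to Valiant's conjecture [21].

**Theorem 17.** *Suppose that every TGL instance with three samples, $p$ features, positive weights and arbitrary real data has at most $\exp((\log p)^{O(1)})$ breakpoints in $[1/2,1]$. Then $\mathrm{VP}\ne\mathrm{VNP}$ over $\mathbb R$.*

## 7 Conclusion

Under exponentially small perturbations of the weights, the worst TGL paths have $p^{\Theta(N\log p)}$ breakpoints. Deep trees thus raise the exponent of the Lasso bound by a factor of order $\log p$. Both bounds come from the hierarchical projection, which passes a single number monotonically up each branch. As in [14], the long paths have extremely small margins and do not describe typical data. It remains open whether superpolynomial paths exist for balanced trees or for $N\in\{2,3\}$.

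## References

[1] Y. Bai, C. Poon, and J. Liang. Adaptive dimension reduction for overlapping group sparsity. arXiv:2601.20697, 2026.

[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.

[3] R. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 21, 1974.

[4] P. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

[5] L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pacific Journal of Optimization*, 8, 2012.

[6] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3, 2012.

[7] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, UC Berkeley, 1980.

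[8] R. Jenatton, J. Mairal, G. Obozinski, and F. Bach. Proximal methods for hierarchical sparse coding. *JMLR*, 12, 2011.

[9] S. Kim and E. Xing. Tree-guided group lasso for multi-task regression with structured sparsity. In *ICML*, 2010.

[10] P. Koiran. Shallow circuits with high-powered inputs. In *Innovations in Computer Science*, 2011.

[11] P. Koiran, N. Portier, S. Tavenas, and S. Thomassé. A $\tau$-conjecture for Newton polygons. *Foundations of Computational Mathematics*, 15, 2015.

[12] Y. Li and Y. Singer. The well-tempered Lasso. In *ICML*, 2018.

[13] J. Liu and J. Ye. Moreau-Yosida regularization for grouped tree structure learning. In *NIPS*, 2010.

[14] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *ICML*, 2012.

[15] K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM Journal on Computing*, 28, 1999.

[16] E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. Gap safe screening rules for sparsity enforcing penalties. *JMLR*, 18, 2017.

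[17] D. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 1964.

[18] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM*, 51, 2004.

[19] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

[20] M. Telgarsky. Neural networks and rational functions. In *ICML*, 2017.

[21] L. Valiant. Completeness classes in algebra. In *STOC*, 1979.

[22] L. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, 12, 1983.

[23] J. Wang, P. Wonka, and J. Ye. Lasso screening rules via dual polytope projection. *JMLR*, 16, 2015.

[24] J. Wang and J. Ye. Multi-layer feature reduction for tree structured group Lasso via hierarchical projection. In *NIPS*, 2015.

[25] P. Zhao, G. Rocha, and B. Yu. The composite absolute penalties family for grouped and hierarchical variable selection. *Annals of Statistics*, 37, 2009.

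# Supplement

## A Proof of Lemma 3

(i) Let $\mathbf z=\mathbf X^T\theta^*$ and $\mathbf u=w_{[p]}\beta^*/\|\beta^*\|$. Let $\phi_-$ be $\phi$ without its root term; it is the support function of $\mathcal C_{[p]}$. By Theorem 2(iii) and homogeneity, $\mathbf z-\mathbf u\in\partial\phi_-(\mathbf u)$. Moreau's decomposition gives $\mathbf u=\mathbf z-\mathbf P_{\mathcal C_{[p]}}(\mathbf z)$. This fixes the direction of $\beta^*$, and $\mathbf X\beta^*=\mathbf y-\lambda\theta^*\ne0$ fixes its length. The claim now follows from Theorem 2(ii), which gives
$$\|\mathbf u_G\|=r_G(\mathbf z)\prod_{G\subsetneq H\ne[p]}\frac{r_H(\mathbf z)}{\varrho_H(\mathbf z)}.$$

(ii) In the modified problem, setting $\beta_G=0$ never increases the objective, and on $\{\beta_G=0\}$ the two objectives agree. So $\beta^*$ solves both problems, with the same residual. ∎

## B Proof of Lemma 5

Since $s'=s/\langle x\rangle\in(0,1)$, we have
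$$q'=1+\frac s{\langle x\rangle}\cdot\frac{s(2+s/M)}{(1+s/M)^2}\in[1,1+M].\tag{2}$$
Together with $0\le q(0)\le1/4$, this proves (i).

For (ii), let $\eta=|\zeta-x|/\langle x\rangle$ be small. Since $|x\pm\mathrm i|=\langle x\rangle$, we have $\langle\zeta\rangle/\langle x\rangle=1+O(\eta)$. Since $(\log s)'=1/\langle\zeta\rangle$, also $s(\zeta)/s(x)=1+O(\eta)$. Formula (2) uses only sums, products and quotients of quantities that are positive at $x$. Hence $q'(\zeta)/q'(x)=1+O(\eta)$, uniformly in $M$.

It follows that $q$ is injective on a disc of radius $c\langle x\rangle$ about $x$. On this disc, $|q(\zeta)-q(x)|\ge q'(x)|\zeta-x|/2$, so its image contains the disc of radius $cq'(x)\langle x\rangle/2$ about $q(x)$.

Finally, $\langle q(x)\rangle\le Cq'(x)\langle x\rangle$. For $x\le1$, this holds because $s$ is bounded. For $x\ge1$, it follows from (2), using $s'\ge1/2$ and $s\le\langle x\rangle$. Thus $\eta\le2C|q(\zeta)-q(x)|/\langle q(x)\rangle$, which gives (ii) for $q^{-1}$. ∎

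## C Proof of Lemma 6

Put $V=B(3M)^\mu$. It bounds the value of every subformula, and $\mu\le\ell$. We reduce $F$ to $\ell^{O(1)}$ smaller formulas.

**Cutting.** If $\mu\ge6$, descend from the root into the larger argument until the subformula has at most $2\mu/3$ gates. It then has at least $\mu/4$ gates, so both it and the rest of $F$ have at most $3\mu/4$. If $2\le\mu<6$, take any proper subformula containing a gate. If $\mu=1$, we may assume that the gate is nonlinear, and we take its argument.

Fix the variables, and let $u$ be the value of the chosen subformula. The $k$ gates above it act as maps $h_1,\dots,h_k$. Each is $q$, $q^{-1}$ or $x\mapsto\pm x\pm b$, where $b$ is the value of a side subformula. Let $\Gamma_0$ be the identity, $\Gamma_i=h_i\circ\Gamma_{i-1}$ and $x_i=\Gamma_i(u)$. Then $F=\Gamma_k(u)$. Each $\Gamma_i$ is monotone, and both it and its inverse are $V$-Lipschitz.

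**A disc of analyticity.** Let
$$\rho=\min_{0\le i\le k}\frac{\langle x_i\rangle}{|\Gamma_i'(u)|}\ge\frac1V.$$
On the disc $|\zeta-u|\le c_0\rho/(10k)$, every $\Gamma_i$ is holomorphic and
$$|\Gamma_i'(\zeta)/\Gamma_i'(u)-1|\le1/4.\tag{3}$$
Indeed, (3) for $i-1$ gives $|\Gamma_{i-1}(\zeta)-x_{i-1}|\le c_0\langle x_{i-1}\rangle/(5k)$. By Lemma 5, the relative change of $h_i'$ is then at most $1/(5k)$, and $(1+1/(5k))^k<5/4$.

In particular, $|\Gamma_k|\le2V$ on the disc. Let $\gamma=c_1/k$ for a small constant $c_1$, and let $T$ be the Taylor polynomial of $\Gamma_k$ at $u$ of degree $m\ge1$. By Cauchy's estimates,
$$|\Gamma_k(t)-T(t)|\le4V\,800^{-m}\qquad\text{for }|t-u|\le25\gamma\rho.\tag{4}$$

**Samples.** A *window* is a pair $(i,\xi)$, where $0\le i\le k$ and $\xi=\sinh(\gamma a)$ for an integer $a$ with $|a|\le1+\gamma^{-1}\operatorname{arsinh}V$. For $0\le j\le m$, its data are
$$\xi_j=\xi+\gamma\langle\xi\rangle j/m,\qquad t_j=\Gamma_i^{-1}(\xi_j),\qquad y_j=h_k\circ\dots\circ h_{i+1}(\xi_j)=\Gamma_k(t_j).$$
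The $\xi_j$ are constants of size $O(V)$. As functions of the variables, both $t_j$ and $y_j$ are $q$-formulas with no more gates than $F$ has outside the chosen subformula. For $t_j$, this is because each $h_i$ is inverted by one gate using the same side subformula. If $\mu=1$, they are constants.

Suppose that we have approximations $\tilde u,\tilde t_j,\tilde y_j$ with errors at most $\delta'\le\gamma/(100mV)$. For each window, let $E$ be the value at $\tilde u$ of the Lagrange interpolant through the points $(\tilde t_j,\tilde y_j)$. Define its score
$$S=(\tilde t_0-\tilde u)^2+(\tilde t_m-\tilde u)^2.$$
Consecutive $\tilde t_j$ are at least $\gamma/(2mV)$ apart, and all data are $O(V^2)$. So $S>0$, $E$ is defined, and $|E|\le(mV/\gamma)^{O(m)}$.

**Some window has a small score.** Take $i$ attaining $\rho$, and the $\xi$ nearest to $x_i$. All $\xi_j$ are within $4\gamma\langle x_i\rangle$ of $x_i$. By (3), all $t_j$ are within $6\gamma\rho$ of $u$. Hence $S\le(10\gamma\rho)^2$.

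**Every window with $S\le(20\gamma\rho)^2$ is accurate.** By monotonicity, all its $t_j$ are within $21\gamma\rho$ of $u$. By (3) and the definition of $\rho$, we get $|\xi-x_i|\le27\gamma\langle x_i\rangle$, so $\langle\xi\rangle\ge\langle x_i\rangle/2$. Using (3) again, consecutive $t_j$ are at least
$$\frac{\gamma\langle x_i\rangle/(2m)}{\frac54|\Gamma_i'(u)|}\ge\frac{2\gamma\rho}{5m}$$
apart, and consecutive $\tilde t_j$ are at least $\gamma\rho/(3m)$ apart. The absolute values of the Lagrange basis polynomials at $\tilde u$ therefore sum to at most
$$\sum_{j=0}^m\frac{(22\gamma\rho)^m}{(\gamma\rho/(3m))^m\,j!\,(m-j)!}\le400^m.$$
Interpolation reproduces $T$. By (4), both $|\tilde y_j-T(\tilde t_j)|$ and $|F-T(\tilde u)|$ are at most $2V\delta'+4V800^{-m}$. Thus
$$|E-F|\le2\cdot400^m\big(2V\delta'+4V\,800^{-m}\big)\le\delta/2$$
for suitable $m=O(\ell)$ and $\delta'=e^{-O(\ell)}$.

**Selection.** Output $\sum ES^{-\nu}/\sum S^{-\nu}$, with both sums over all windows. A window with $S>(20\gamma\rho)^2$ has relative weight at most $4^{-\nu}$. There are $\ell^{O(1)}$ windows, and $|E|\le e^{O(\ell^2)}$. So some integer $\nu=O(\ell^2)$ gives total error at most $\delta$.

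The output is one fixed rational function, of degree $\ell^{O(1)}$, in $\ell^{O(1)}$ approximate data. We approximate those data recursively. Each level multiplies $\ell$ by at most a constant, and there are $O(\log2\mu)$ levels. The parameter thus stays $\ell^{O(1)}$, and each level multiplies the degree by $\ell^{O(1)}$. This proves (i).

For (ii), apply the one-gate case to each nonlinear gate, on $[-2V,2V]$ and with error $\delta/(\mu V)$. Each error is amplified by at most $V$. Degrees add at linear gates and are multiplied by $\ell^{O(1)}$ at nonlinear gates. ∎

## D Proof of Theorem 7

Put $U=2^L$, $Z=(pU)^C$ and $M=Z^C$ for a large $C$. Define
$$Y_G=q^{-1}\Big(1+pZU+\sum_{H\text{ child of }G}q(Y_H-Zw_H)+\sum_{i\in G^\circ}(Zz_i)^2\Big).$$
Since $q(x)\ge x$, induction shows that the argument is at least $1$ and that $Y_G\ge0$.

For $|x|\le M^{1/3}$, we have $q(x)=x_+^2+O(1+|x|)$. Hence $q^{-1}(a)=\sqrt a+O(1)$ for $1\le a\le M^{1/2}$. If $Y_H\le2pZU$ for all children, it follows that
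$$\frac{Y_G}Z=\Big(\sum_H\big(Y_H/Z-w_H\big)_+^2+\sum_{i\in G^\circ}z_i^2\Big)^{1/2}+O\big(p\sqrt{U/Z}\big).$$
The main term is $1$-Lipschitz in each $Y_H/Z$, so the errors add over the nodes. By induction,
$$|Y_G/Z-\varrho_G|=O\big(p^2\sqrt{U/Z}\big)\le2^{-L-1},$$
which also preserves the bound $Y_G\le2pZU$.

Now $Y_G$ is a $q$-formula in the variables $(Zz_i)^2$. It has $O(p)$ gates, with at most $2(d+1)$ nonlinear gates on any path. The better of the two bounds in Lemma 6 completes the proof. ∎

## E Proof of Lemma 8

We use quantifier elimination [2, Theorem 14.16] in the following form. A formula with one block of $k$ quantified variables, at most two free variables, and $s$ real polynomials of degree at most $D\ge2$ is equivalent to a quantifier-free formula with $(sD)^{O(k)}$ polynomials of degree $D^{O(k)}$.

(i) Continuity is clear. We have $\theta=\mathbf P_{\mathcal F'}(t\mathbf y)$ if and only if there exist $\mathbf b$ and $\xi_H\in\mathcal B_H$ such that
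$$t\mathbf y-\theta=\mathbf X'\mathbf b,\qquad\mathbf X'^T\theta=\sum_H\xi_H,\qquad\xi_H^T\mathbf b=w_H\|\mathbf b_H\|\ \text{ for all }H.$$
These conditions and (1) can be written with $p^{O(1)}$ quadratic polynomials in $p^{O(1)}$ variables. After elimination, the graph of $f$ lies in a plane algebraic curve of degree $2^{p^{O(1)}}$. By Bézout's theorem, the number of monotone or constant pieces is polynomial in this degree.

(ii) Let $R=2^{2L}\sqrt N$ and $\theta(t)=\mathbf P_{\mathcal F'}(t\mathbf y)$. Since $0\in\mathcal F'$, both $\|\theta(t)\|$ and $\|t\mathbf y-\theta(t)\|$ are at most $R$. On $\|\theta\|\le R$, use Theorem 7 to approximate $\varrho_{[p]}(\mathbf X'^T\theta)$ and $\varrho_G(\mathbf X^T\theta)$ within $\delta$ by rational functions $\psi_0$ and $\psi$. Put
$$\widetilde{\mathcal F}=\{\|\theta\|\le R:\psi_0(\theta)\le w_{[p]}+\delta\}.$$
This compact set contains $\theta(t)$. Let $\tilde\theta$ be any of its points nearest to $t\mathbf y$.

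By convexity, $\hat\theta=w_{[p]}\tilde\theta/(w_{[p]}+2\delta)$ lies in $\mathcal F'$. It is within $\eta=2^{L+1}R\delta$ of $\tilde\theta$. The projection inequality gives
$$\|\hat\theta-\theta(t)\|^2\le\|\hat\theta-t\mathbf y\|^2-\|\theta(t)-t\mathbf y\|^2\le2R\eta+\eta^2.$$
Therefore $|\psi(\tilde\theta)-f(t)|\le(p2^L)^{O(1)}\sqrt\delta<2^{-L'}$ for a suitable $\delta=(p2^{L'})^{-O(1)}$. The degrees of $\psi_0$ and $\psi$ are then at most $D=(pL')^{O(\bar d)}$.

Let $\Lambda$ be the set of $t\in[0,2^L]$ for which some nearest point satisfies $\psi(\tilde\theta)\ge a$. It has the two required inclusion properties. To count its components, consider
$$\mathcal E=\{(t,v):\exists\theta\in\widetilde{\mathcal F},\ \|\theta-t\mathbf y\|^2\le v\},$$
and define $\mathcal E_a$ in the same way with the extra condition $\psi(\theta)\ge a$. Each has a quantifier-free description with $D^{O(N)}$ polynomials of degree $D^{O(N)}$. Moreover, $t\in\Lambda$ if and only if $(t,v)\in\mathcal E$ implies $(t,v)\in\mathcal E_a$ for all $v$. Eliminating the single variable $v$ shows that $\Lambda$ is a union of $D^{O(N)}$ intervals. ∎

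## F Proofs of Theorem 9 and Corollary 10

For a non-root node $G$, let $f_G$ be the function of Lemma 8 for the perturbed instance, with the columns in $G$ set to zero. It does not depend on $w_G$, because $\varrho_G$ does not and $r_G(\mathbf X'^T\theta)\equiv0$.

Let $\lambda<\lambda_{\max}$ be a breakpoint. By Lemma 3(i) and continuity, $\varrho_G(\mathbf X^T\theta^*(\lambda))=w_G$ for some non-root $G$. This node is inactive, so Lemma 3(ii) gives $f_G(1/\lambda)=w_G$. Hence
$$\mathrm{br}_L\le1+\sum_G\#\{t\in[0,2^L]:f_G(t)=w_G\}.$$

Fix $G$ and condition on all other weights. Let $J=2^{p^{O(1)}}$ bound the number of pieces in Lemma 8(i). Almost surely there are at most $J$ solutions.

Suppose that $w_G$ is farther than $2^{-L'}$ from the values of $f_G$ at the endpoints of the pieces. Then every piece containing a solution contains exactly one, and also contains a boundary point of the set in Lemma 8(ii) for $a=w_G$. The supposition fails with probability at most $2(J+1)2^{L-L'}$. The expected number of solutions is thus at most
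$$(pL')^{O(N\bar d)}+2J(J+1)2^{L-L'}.$$
Taking $L'=L+p^{O(1)}$ and summing over $G$ proves Theorem 9.

For Corollary 10, apply Lemma 8(ii) to each non-root node with $\mathbf X'=\mathbf X$, $a=w_G-2^{-L-1}$ and $L'=L+2$. List $G$ exactly when $1/\lambda$ is outside the resulting set. There $\varrho_G<w_G$, so $G$ is inactive. Every $\lambda$ with $\varrho_G\le w_G-2^{-L}$ is of this kind. Take the common refinement over all nodes. ∎

## G Proof of Lemma 12

(i) Use $|Kx_0+f|$, with $f$ written as a linear form.

(ii) Let $R_i$ realize $f_i$. Add $R_0=|Kx_0|$ with $a_0=2$, and put $A=\sum_{i\ge0}a_i$. With weights $a_i/A$, the $R_i$ have mean at least $K/2$ and variance at most $4U^2$. Their quadratic mean thus exceeds their mean by at most $4U^2/K$. So $(A\sum a_iR_i^2)^{1/2}$ is within $A(\delta+4U^2/K)$ of $AK+\sum_{i\ge1}a_if_i$. Subtract the weight $(A-1)K-b\ge0$.

(iii) Let $R$ realize $v$, and put $\tilde v=R-K\ge1$. Order $b_1\ge\dots\ge b_\mu$ and set $b_{\mu+1}=0$. Define the tree functions
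$$Q_0=(R-(K-b_1))_+,\qquad Q_i=\Big(\sqrt{Q_{i-1}^2+2a_ix_0^2}-(b_i-b_{i+1})\Big)_+.$$
Write $Q_i=\tilde v+b_{i+1}+\varepsilon_i$. Then $\varepsilon_0=0$ and
$$\varepsilon_i-\varepsilon_{i-1}=\frac{2a_i}{2(\tilde v+b_i)+\varepsilon_{i-1}+\varepsilon_i}.$$
Hence $0\le\varepsilon_i\le A$ and $Q_\mu=\tilde v+\sum a_i/(\tilde v+b_i)+O(A^2)$. The required function is
$$(K^2x_0^2+2KQ_\mu^2)^{1/2}=K+Q_\mu^2+O(U^4/K).$$
If $\mu=0$, we only need $|Q_0-v|\le\delta$, which holds for $v\ge0$. ∎

## H Proof of Lemma 13

Put $v=e^\sigma$ and
$$k(v,b)=\frac v{v+b}-\frac1{1+b},\qquad\text{so that}\quad0\le k(v,b)\le\min\{b,v/b\}.$$
The beta integral gives
$$v^\alpha-1=\frac{\sin\pi\alpha}\pi\int_0^\infty b^\alpha k(v,b)\frac{db}b,\qquad\log v=\int_0^\infty k(v,b)\frac{db}b.\tag{5}$$
The first identity holds for $0<\operatorname{Re}\alpha<1$, and extends to $|\operatorname{Re}\alpha|<1$ by analyticity. The second is its derivative at $\alpha=0$.

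Let $\Phi$ be one of $e^g$, $-e^{2g}$, $\pm g$. It is entire, has period $2$, and is bounded by $e^{O(n)}$ on $|\operatorname{Im}\tau|\le4$. Thus $\Phi(\tau)=\sum_j\hat\Phi_je^{\mathrm i\pi j\tau}$ with $|\hat\Phi_j|\le e^{O(n)-4\pi|j|}$.

Apply (5) with $\alpha=\mathrm i\pi j$ and sum over $j$. The series converges absolutely because $|\sin\pi\alpha|\le e^{\pi^2|j|}$ and $\pi^2<4\pi$. We obtain a real function $\omega$ and a number $A=e^{O(n)}$ such that $|\omega|\le A$ and
$$\Phi(\sigma)-\Phi(0)+A\sigma=\int_0^\infty(A+\omega(b))\,k(v,b)\frac{db}b.\tag{6}$$
The density in (6) is nonnegative. For part (i), use (6) with $\Phi=\omega=0$ and $A=1$.

By the bound on $k$, restricting (6) to $O(\ell)$ dyadic intervals costs at most $e^{-\ell}/4$. On each interval, the Taylor polynomial of degree $\nu$ of $b\mapsto v/(v+b)$ at the midpoint has error $O(3^{-\nu})$, uniformly in $v>0$. By Carathéodory's theorem, the measure on that interval can be replaced by a nonnegative measure with $O(\nu)$ atoms and the same moments up to order $\nu$. Taking $\nu=O(\ell)$ gives
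$$\Big|\Phi(\sigma)+A\sigma-b_0-\sum_{i=1}^\mu\frac{a_iv}{v+b_i}\Big|\le\frac{e^{-\ell}}2,$$
where $\mu=O(\ell^2)$, the $a_i$ and $b_i$ are positive for $i\ge1$, and all constants are at most $e^{O(\ell)}$ in absolute value.

Let $\eta=e^{-C_1\ell/2}$. Apply Lemma 12(iii) with coefficients $\eta a_i$ to realize $f=v^2+2\eta\sum a_iv/(v+b_i)$. Then apply Lemma 12(ii) to
$$b_0+\frac1{2\eta}f+\frac1{2\eta}(-v^2)+A(-\sigma),$$
omitting the last term in part (i). The additional error is $e^{O(\ell)}(\eta+e^{-C_1\ell}/\eta)$, with an implied constant independent of $C_1$. For large $C_1$, this is at most $e^{-\ell}/2$. ∎

## I Proof of Lemma 14

Let $\epsilon=W^{-C}$ for a large $C$, and write the dual variable as
$$\theta=(\theta_0,x_1,\epsilon^2x_2,\dots,\epsilon^mx_m).$$
Take $\mathbf y=(2,1,0,\dots,0)$. The root has weight $1$ and one feature of its own, namely $\theta_0$. Its children are the tree functions $\epsilon^jR_j/\sqrt{\delta_j}$ and $\epsilon^{m+1}(D_i-K)_+$, evaluated at $(\theta_0,x_1,\dots,x_m)$.

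We allow every weight to be increased by at most $\epsilon^{m+2}$. This changes each unscaled function by at most $\delta/2$, and the root weight $w_0$ stays in $[1,1+\epsilon]$. Below, $R_j$ and $D_i$ denote the changed functions.

The dual constraint is strictly feasible at $0$. It is tight at $\theta^*$, because $2t>w_0$. So for some $\kappa\ge0$, the point $\theta^*$ minimizes
$$(\theta_0-2t)^2+\kappa\theta_0^2+(x_1-t)^2+\sum_{j=2}^m\epsilon^{2j}\Big(x_j^2+\frac{\kappa R_j^2}{\delta_j}\Big)+\kappa\epsilon^{2m+2}\sum_i(D_i-K)_+^2.\tag{7}$$
The minimum is at least $\kappa w_0^2$, and the value at $0$ is $5t^2$. Hence $\kappa\le5B^2$.

We use the following estimate twice. Suppose that $\theta_0,x_1,\dots,x_j$ are bounded by $2B$ in absolute value and that the later coordinates vanish. Then the terms of (7) of order higher than $\epsilon^{2j}$ total at most $\epsilon^{2j+2}W^{O(1)}\le\epsilon^{2j+1}$.

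First compare $\theta^*$ with $(2t/(1+\kappa),t,0,\dots,0)$, which minimizes the first three terms of (7). This gives
$$|x_1-t|\le\sqrt\epsilon,\qquad\Big|\theta_0-\frac{2t}{1+\kappa}\Big|\le\sqrt\epsilon,\qquad\kappa(w_0^2-\theta_0^2)\le\epsilon.$$
The first inequality proves (i). Since $\theta_0\le w_0$, the second forces $\kappa\ge1/2$. The last two then give $|\theta_0-1|\le2\epsilon$. Replacing $\theta_0$ by $1$ thus changes each function by at most another $\delta/2$. The detector nodes are children of the root, so Lemma 3(i) proves (iii).

For (ii), compare $\theta^*$ with the point that keeps $\theta_0,x_1,\dots,x_{j-1}$, sets $x_j=f$, and sets the later coordinates to zero. There $R_j\le2\delta_j$. Hence, at $\theta^*$,
$$x_j^2+\kappa R_j^2/\delta_j\le f^2+4\kappa\delta_j+\epsilon\le f^2+21B^2\delta_j.$$
This implies $|x_j|\le f+B\sqrt{\delta_j}\le2B$ and $R_j\le2B\sqrt{\delta_j}$. Therefore $f-x_j\le R_j+2\delta_j\le3B\sqrt{\delta_j}$.

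The curve $\mathbf x(t)$ is continuous because the projection is. ∎

## J Proof of Theorem 15

Put $J=\lfloor(N-1)/3\rfloor$, $m=3J$ and
$$k=\lceil\log n\rceil,\qquad B=e^{2n+6},\qquad\ell_1=20nC_1^k,\qquad K=e^{10C_1\ell_1}.$$
We consider $t\in[e^2,e^{n+2}]$.

Suppose that a function $f\in[1,B]$ of the coordinates before $x_j$ is realized with error $e^{-\ell}$, where $20n\le\ell\le9C_1\ell_1$. Realize $f-x_j$ by Lemma 12 and subtract the weight $K$. The result $R_j$ satisfies the hypothesis of Lemma 14(ii) with $\delta_j=5e^{-\ell}$. Hence $|x_j-f|\le e^{-\ell/3}$ along the curve. We say that $x_j$ *stores* $f$.

**Stages.** For $j=1,\dots,J$, let $\tau_j=\log x_{3j-2}$. We maintain $\tau_j\in[1,n+3]$, which holds for $j=1$ by Lemma 14(i). Each realization below is on the set where the preceding error bounds hold.

1. Realize $x_{3j-2}^2=e^{2\tau_j}$ with error $e^{-9C_1\ell_1}$ by Lemma 12(iii), and store it in $x_{3j-1}$.
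2. Single features now realize $e^{\tau_j}$ and $-e^{2\tau_j}$ with error $e^{-3C_1\ell_1}$. Realize $\tau_j$ with error $e^{-3\ell_1}$ by Lemma 13(i), and store it in $x_{3j}$.
3. Single features now realize $e^{\tau_j}$, $-e^{2\tau_j}$ and $\pm\tau_j$ with error $e^{-\ell_1}$. Apply Lemma 13(ii) repeatedly, with fresh copies of the three subtrees. For each iterate $\sigma=g^i(\tau_j)$ with $i\le k$, this realizes $e^\sigma$, $-e^{2\sigma}$ and $\pm\sigma$ with error $e^{-\ell_1/C_1^i}\le e^{-20n}$.
4. If $j<J$, store $\exp(g^k(\tau_j))$ in $x_{3j+1}$. Then $|\tau_{j+1}-g^k(\tau_j)|\le1$, so $\tau_{j+1}\in[1,n+3]$.

Each stage recomputes its auxiliary coordinates from $x_{3j-2}$, so no precision is lost from one stage to the next.

List the functions $g^i(\tau_j)$, for $j\in[J]$ and $0\le i<k$, in order as $\sigma_1,\dots,\sigma_{Jk}$. They are continuous in $t$ and satisfy
$$|\sigma_{l+1}-g(\sigma_l)|\le1.\tag{8}$$
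For each $l$ and each integer $a\in[n/4,3n/4)$, add a detector realizing $\sigma_l-a$ with error at most $1/8$.

**Counting supports.** Suppose that $\sigma_l$ takes all values in $[n/4,3n/4]$ on some closed interval of $t$. This holds for $\sigma_1$ on the full interval. For any integer $a_l\in[n/4,3n/4)$, continuity gives a closed subinterval that $\sigma_l$ maps exactly onto $[a_l+\frac14,a_l+\frac34]$. There $g(\sigma_l)$ covers $[2+0.15n,2+0.85n]$. By (8), $\sigma_{l+1}$ again takes all values in $[n/4,3n/4]$.

By induction, each of the $(n/2)^{Jk}$ sequences $(a_l)$ has a value of $t$ at which $\sigma_l\in[a_l+\frac14,a_l+\frac34]$ for all $l$. By Lemma 14(iii), the node of detector $(l,a)$ is then active exactly when $a\le a_l$. Different sequences therefore give different sets of active nodes, and hence different supports.

**Size.** Each tree above has $O(3^k\ell_1^2)=n^{O(1)}$ features and coefficients at most $K^{O(k)}$. So the instance has at most $Nn^{C_2}$ features for a constant $C_2$. Choose $n$ to be the largest multiple of $4$ with $Nn^{C_2}\le p$, and pad with zero rows and columns. Then
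$$(n/2)^{Jk}\ge\exp\big(cN\log^2(p/N)\big).$$
Lemma 14 gives boundedness and stability under perturbation for some $L=p^{O(1)}$, and for every larger $L$. ∎

## K Proof of Theorem 17

Assume $\mathrm{VP}=\mathrm{VNP}$. With $a,b$ ranging over $\{0,\dots,n-1\}$, the family
$$\sum_{\mathbf e\in\{0,1\}^n}\prod_a(1-e_a+e_au_a)\prod_{a,b}(1-e_ae_b+e_ae_bz_{ab})$$
lies in VNP by definition. It therefore has circuits of polynomial size and degree. By [22], it has formulas with binary gates $+,\times$ and depth $O(\log^2n)$.

Substitute $u_0=-\xi$, $u_a=\xi^{2^a}$ for $a\ge1$, and $z_{ab}=4^{-2^{a+b}}$. The result is
$$P(\xi)=\sum_{i=0}^{2^n-1}(-1)^i4^{-i^2}\xi^i.$$
At $\xi=16^j$, the $i$th term has absolute value $4^{j^2-(i-j)^2}$. Since $2\sum_{l\ge1}4^{-l^2}<1$, the sign of $P(16^j)$ is $(-1)^j$ for $0\le j<2^n$.

Put $\xi=16^{2^n}(x_1-1)$ on $1\le x_1\le2$. Call a function *$S$-representable* if it is the difference of two bounded nonnegative functions, each realizable with $S$ features and with error tending to zero as $K\to\infty$.

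By Lemma 12, constants and the functions $\pm\xi^{2^a}$ are $O(n)$-representable. Sums and products of $S$-representable functions are $O(S)$-representable. For products, expand and use $2f_1f_2=(f_1+f_2)^2-(f_1^2+f_2^2)$ for nonnegative $f_1,f_2$. Hence $P=P_+-P_-$ is $2^{O(\log^2n)}$-representable. Adding $1$ to both parts, we may assume $P_-\ge1$.

Apply Lemma 14 with $m=2$ and $B=1+\sup P_-$. Store $P_-$ in $x_2$, and use one detector realizing $P_+-x_2$. Make all errors sufficiently small, and increase all weights slightly so that they are positive. At $t=1+16^{j-2^n}$, the detector node is then active exactly when $j$ is even.

This instance has three samples, $p=2^{O(\log^2n)}$ features, and at least $2^n-1$ breakpoints in $[1/2,1]$. The assumed bound allows only $\exp((\log n)^{O(1)})$, a contradiction for large $n$. ∎
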